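# A Choice of Two Gains per Link Makes Every Set of Upstream Link Failures Detectable under the Agreement Protocol

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Under the agreement protocol, links that fail together can cancel each other's effect on an observing agent. This work asks how many different link gains are needed to exclude every such cancellation, when the healthy and faulty responses are compared exactly from a common initial state. For an observer that is reachable from every agent, the answer is two. If any two distinct positive gains are offered for each link, then one of them can be selected so that every nonempty set of failures is detectable. This holds for digraphs, where at most one derivative beyond the distance bound is needed, and for bidirectional links with symmetric gains. In a strongly connected digraph or a connected bidirectional network, the three gains $1,\sqrt2,2$ make all failure sets detectable from every agent at once, and a bidirectional triangle needs three. In contrast, deciding whether all failure sets of a given unit-gain digraph are detectable from a given agent is shown to be coNP-complete.

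# I. INTRODUCTION

The agreement protocol is a basic coordination law for multi-agent networks, in which each agent moves toward the states that it receives from its neighbors [8]. The loss of communication links alters the collective behavior, and it is desirable that any such loss be noticed from the response of a single agent.

In [12], Rahimian, Ajorlou and Aghdam introduce joint detectability for sets of links with unit gains. They show that a set is detectable if one of its links lies on a shortest path to the observer, and they cover the remaining sets by adding observers. The authors of [13] relate the failure of a single link to a jump in an output derivative whose order is given by a distance. Discernibility of topology changes for given weights is characterized in [2, 3, 9]. For networks whose weights are free parameters, [15] determines which failures are detectable for almost all weights, and generic properties of weighted Laplacian eigenvectors are established in [10, 11]. Such generic statements give no guarantee when the gains must come from a prescribed finite set.

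Selection from short lists of weights has been studied in graph theory, notably around the 1-2-3 theorem [6]. In [1] it is shown that two weights per arc suffice to give adjacent vertices of a digraph different net weights. The greedy rule of that work is used in Subsection 4.1. Following [5], the authors of [7] color edges so that no color-preserving automorphism maps a vertex to a neighbor. They do so from lists of size two when a root is fixed, and from lists of size three otherwise. Removing these symmetries is necessary for detectability in a bidirectional network, but it is not sufficient (Example 2).

The question addressed here is how many gain values are needed so that *no* set of failures is hidden. With one value, the complete digraph on $n$ vertices requires at least $n-1$ observers. With two values, a single observer turns out to suffice in every network in which all agents can reach it, whatever the two values are and even if they vary from link to link. With three suitable values, every agent of a strongly connected network can serve as that observer.

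Section II fixes the notation and proves two lemmas. Section III describes how failures mask one another and shows that the absence of masking is hard to verify. The two-gain theorems are proved in Section IV and the three-gain theorem in Section V. Section VI concludes the paper.

# II. PRELIMINARIES AND NOTATION

Sets are denoted by curved capital letters, matrices by capital letters, and vectors by boldface letters. The column vector $\boldsymbol\sigma_j$ has a one in position $j$ and zeros elsewhere. The field of rational functions of $s$ with rational coefficients is $\mathbb Q(s)$. All graphs are finite and have no loops or parallel edges.

## 2.1. Weighted Digraphs and a Coloring Lemma

In a digraph $\mathcal G=(\mathcal V,\mathcal E)$, a link $(j,k)$ has *tail* $j$, *head* $k$ and *gain* $w_{jk}>0$. For $\mathcal F\subseteq\mathcal E$, let

$$L_{\mathcal F}=\sum_{(j,k)\in\mathcal F}w_{jk}\,\boldsymbol\sigma_k(\boldsymbol\sigma_k-\boldsymbol\sigma_j)^T, \tag{1}$$

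so that $L=L_{\mathcal E}$ is the in-degree Laplacian. A *bidirectional network* is an undirected graph in which each edge $jk$ stands for two opposite links that share one gain and fail together. In that case $L_{\mathcal F}=\sum_{jk\in\mathcal F}w_{jk}(\boldsymbol\sigma_j-\boldsymbol\sigma_k)(\boldsymbol\sigma_j-\boldsymbol\sigma_k)^T$.

Given an observing vertex $\rho$, the distance from $j$ to $\rho$ is denoted by $\mathrm d(j)$, and $\mathcal V_h=\{j;\ \mathrm d(j)=h\}$. A link or edge is called *level* if both of its ends lie in the same $\mathcal V_h$. For $\mathcal F\ne\varnothing$, $h(\mathcal F)$ is the least value of $\mathrm d$ at a head of a link of $\mathcal F$. Both ends of a bidirectional edge count as heads.

Two colors per vertex cannot in general separate all adjacent vertices. The following lemma shows that the remaining conflicts can be given a useful structure.

**Lemma 1** *Let each vertex of an undirected graph have a list of two distinct colors. Each vertex can be given a color from its list and a nonnegative integer index such that, whenever the ends of an edge have the same color, they have the same index and each of them has a neighbor of smaller index.*

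**Proof:** It may be assumed that the graph is connected. The vertices are colored in batches, and the index of a vertex is the number of its batch. Batch $0$ is a single vertex with either of its colors. A color is *free* for an uncolored vertex if it is in its list and appears on none of its colored neighbors. It will be maintained that every uncolored vertex has a free color.

Let $\mathcal N$ be the set of uncolored vertices that have a colored neighbor, and choose a color $c$ that is free for some vertex of $\mathcal N$. The next batch consists of all vertices of $\mathcal N$ for which $c$ is free, and they receive $c$. Any other vertex of $\mathcal N$ has a free color different from $c$, which stays free. An uncolored vertex outside $\mathcal N$ had two free colors and loses at most one. The process therefore colors all vertices.

Since only free colors are used, adjacent vertices of the same color belong to the same batch. This is not batch $0$, and every vertex of a later batch has a neighbor in an earlier one. ∎

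## 2.2. Link Failures under the Weighted Agreement Protocol

Each agent follows $\dot x_k=\sum_{(j,k)\in\mathcal E}w_{jk}(x_j-x_k)$, that is, $\dot{\mathbf x}=-L\mathbf x$. The failure of $\mathcal F$ replaces $L$ by $L-L_{\mathcal F}$. The first notion below is that of [12], with gains included.

**Definition 1** *A set $\mathcal F$ is* jointly detectable *from $\rho$ if some common initial state gives different responses $x_\rho(t)$ under $L$ and $L-L_{\mathcal F}$. Its* order *is the least $m$ with $\boldsymbol\sigma_\rho^TL^m\neq\boldsymbol\sigma_\rho^T(L-L_{\mathcal F})^m$. The network is* completely detectable *from $\rho$ if every nonempty $\mathcal F\subseteq\mathcal E$ is jointly detectable from $\rho$.*

The order is that of the first derivative of $x_\rho$ that can reveal the failure. The initial states that hide a detectable set form a proper subspace. Hence, in a completely detectable network, almost every initial state reveals all failure sets.

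The vertices with a path to $\rho$ form an autonomous subsystem, and a link whose head lies outside it cannot affect $x_\rho$. It is therefore assumed, unless stated otherwise, that $\rho$ is reachable from every vertex. Define the row vectors

$$\mathbf a^{(m)}=\boldsymbol\sigma_\rho^T(-L)^m,\qquad \mathbf y(s)=\boldsymbol\sigma_\rho^T(sI+L)^{-1}=\sum_{m\geqslant0}\mathbf a^{(m)}s^{-m-1}.$$

By (1),

$$a_j^{(m+1)}=\sum_{(j,k)\in\mathcal E}w_{jk}a_k^{(m)}-a_j^{(m)}\sum_{(l,j)\in\mathcal E}w_{lj}. \tag{2}$$

The next lemma collects the facts needed about these vectors. Part (a) is essentially [15, Theorem 1], and part (c) is a weighted form of [12, Lemma 1].

**Lemma 2** *(a) A set $\mathcal F$ is jointly detectable if and only if $\mathbf yL_{\mathcal F}\not\equiv\mathbf 0$. Its order is then $1+\min\{m;\ \mathbf a^{(m)}L_{\mathcal F}\ne\mathbf 0\}$.*

*(b) Let $\mathbf z$ be a real row vector. In a digraph, $\mathbf zL_{\mathcal F}=\mathbf 0$ if and only if the flows $w_{jk}z_k$, $(j,k)\in\mathcal F$, form a circulation, that is,*

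$$z_j\sum_{(l,j)\in\mathcal F}w_{lj}=\sum_{(j,k)\in\mathcal F}w_{jk}z_k,\qquad j\in\mathcal V. \tag{3}$$

*In a bidirectional network, $\mathbf zL_{\mathcal F}=\mathbf 0$ if and only if $z_j=z_k$ for all $jk\in\mathcal F$.*

*(c) For $m<\mathrm d(j)$, $a_j^{(m)}=0$. For $m=\mathrm d(j)$, $a_j^{(m)}$ is the sum of the products of the gains along the shortest $j\rho$ paths, and is thus positive.*

**Proof:** If $\boldsymbol\sigma_\rho^T(L_{\mathcal F}-L)^m=\mathbf a^{(m)}$, then $\boldsymbol\sigma_\rho^T(L_{\mathcal F}-L)^{m+1}=\mathbf a^{(m+1)}+\mathbf a^{(m)}L_{\mathcal F}$. Induction and the exponential series give (a). Equation (3) is the $j$-th entry of $\mathbf zL_{\mathcal F}=\mathbf 0$. The bidirectional statement follows from the form of $L_{\mathcal F}$ and from $\mathbf zL_{\mathcal F}\mathbf z^T=\sum_{jk\in\mathcal F}w_{jk}(z_j-z_k)^2$. Part (c) follows from (2) by induction on $m$. ∎

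In particular, the order of $\mathcal F$ is at least $h(\mathcal F)+1$ for any gains. This is the distance bound.

# III. LINK FAILURES THAT MASK ONE ANOTHER

**Example 1** *Consider the complete digraph on $n$ vertices with equal gains. If neither $j$ nor $k$ is observed, then $y_j=y_k$ for every observer by symmetry. By (3), the set $\{(j,k),(k,j)\}$ is hidden from all observers. Hence at least $n-1$ observers are needed to detect all failure sets.*

**Example 2** *In a bidirectional star with center $\rho$ and a common gain $\gamma$, $y_j=\gamma y_\rho/(s+\gamma)$ for every leaf $j$. Add any set $\mathcal F$ of edges between the leaves, with any gains. Since $\mathbf yL_{\mathcal F}=\mathbf 0$, the vector $\mathbf y$ is unchanged. All of the added edges can thus fail unnoticed, even if the resulting network has no symmetry.*

By Lemma 2, complete detectability of a bidirectional network can be checked one edge at a time. The following theorem shows that no efficient test exists for digraphs unless P = NP.

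**Theorem 1** *Given a digraph with unit gains and a vertex $\rho$ reachable from every vertex, it is coNP-complete to decide whether the digraph is completely detectable from $\rho$.*

**Proof:** By the Cayley–Hamilton theorem, a nonempty $\mathcal F$ is undetectable exactly when $\mathbf a^{(m)}L_{\mathcal F}=\mathbf 0$ for all $m<|\mathcal V|$. This can be checked in polynomial time, so the problem is in coNP.

For hardness, let $\mathcal X$ be a set of size $N$, a positive multiple of three, and let $\mathcal T$ be a family of three-element subsets of $\mathcal X$. It is NP-complete to decide whether some subfamily partitions $\mathcal X$ [4]. Form a *core* digraph on $\{\tau,\mu\}\cup\mathcal X\cup\mathcal T$ with the links

$$(\tau,\mu),\qquad(\mu,x)\ \ (x\in\mathcal X),\qquad(x,t)\ \ (x\in t\in\mathcal T),\qquad(t,\tau)\ \ (t\in\mathcal T).$$

Put $c_\tau=3$, $c_\mu=N$, and $c_j=1$ at the other core vertices. For a core vertex $j$, let $g_j=c_j^{-1}\sum c_k$, where the sum runs over the core links $(j,k)$. Each $g_j$ is a nonnegative integer. Let $\lambda$ be the largest in-degree in the core.

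Add the observer $\rho$. For each core vertex $j$, add $c_j$ new vertices $v$ with the links $(j,v)$ and $(v,\rho)$. Also add new source vertices, each with a single link to $j$, until $j$ has in-degree $\lambda+g_j$. The resulting digraph has polynomial size, and all of its directed cycles lie in the core.

For $j\neq\rho$, the equation $\mathbf y(sI+L)=\boldsymbol\sigma_\rho^T$ reads $(s+\operatorname{indeg}j)\,y_j=\sum_{(j,k)\in\mathcal E}y_k$. Substitution shows that its solution is

$$y_\rho=\frac1{s+\operatorname{indeg}\rho},\qquad y_v=\frac{y_\rho}{s+1},\qquad y_j=\frac{c_j\,y_\rho}{(s+1)(s+\lambda)}\quad(j\text{ in the core}),$$

with the value $y_j/s$ at each source attached to $j$. All entries are positive for $s>0$. Every link of a positive circulation lies on a directed cycle. By Lemma 2, $\mathcal F$ is therefore undetectable exactly when it lies in the core and satisfies (3) with $z_j=c_j$. This means the following.

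- At $t\in\mathcal T$: the three links into $t$ and the link $(t,\tau)$ are all in $\mathcal F$ or all outside it. In the former case $t$ is called selected.
- At $x\in\mathcal X$: the number of selected sets containing $x$ is one if $(\mu,x)\in\mathcal F$, and zero otherwise.
- At $\mu$: the link $(\tau,\mu)$ and the links $(\mu,x)$ are all in $\mathcal F$ or all outside it.
- At $\tau$: the number of selected sets is $N/3$ if $(\tau,\mu)\in\mathcal F$, and zero otherwise.

If $(\tau,\mu)\notin\mathcal F$, these conditions force $\mathcal F=\varnothing$. Otherwise the selected sets partition $\mathcal X$. Conversely, every such partition gives a nonempty $\mathcal F$ that meets all four conditions. ∎

# IV. COMPLETE DETECTABILITY WITH TWO GAINS

Although a given design is hard to verify, a correct one is easy to construct. In this section, a *list* is a set of two distinct positive real numbers from which the gain of a link must be chosen.

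## 4.1. Directed Links

In a digraph, a choice is needed only on the level links.

**Theorem 2** *Let $\rho$ be reachable from every vertex of a digraph. Let each level link have a list, and let the other links have arbitrary fixed positive gains. Then gains can be selected from the lists so that every nonempty $\mathcal F\subseteq\mathcal E$ is jointly detectable from $\rho$, with order at most $h(\mathcal F)+2$. The selection takes polynomially many arithmetic operations.*

**Proof:** For $j\in\mathcal V_h$, put $p_j=a_j^{(h)}>0$, $q_j=a_j^{(h+1)}$ and $r_j=q_j/p_j$. The gains are first selected so that

$$r_j\neq r_k\quad\text{for every level link }(j,k). \tag{4}$$

Shortest paths to $\rho$ contain no level links, so the numbers $p_j$ are already fixed, as is $q_\rho$. For $j\in\mathcal V_h$, $h\geqslant1$, equation (2) and Lemma 2(c) give

$$r_j=b_j+\sum_{(j,k)\text{ level}}w_{jk}\frac{p_k}{p_j}-\sum_{(l,j)\text{ level}}w_{lj}, \tag{5}$$

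where

$$b_j=\frac1{p_j}\sum_{(j,k)\in\mathcal E,\ k\in\mathcal V_{h-1}}w_{jk}q_k-\sum_{(l,j)\text{ not level}}w_{lj}.$$

By induction on $h$, $b_j$ is determined once the level links in $\mathcal V_1,\ldots,\mathcal V_{h-1}$ have their gains. Let $\bar r_j$ be the largest value of (5) that is consistent with the gains assigned so far, and apply the following version of the greedy rule of [1].

**Procedure 1** Select the Gains of the Level Links

1: **for** $h=1,\ldots,\max_j\mathrm d(j)$ **do**
2: $\quad\mathcal X\Leftarrow\mathcal V_h$
3: $\quad$**while** $\mathcal X\neq\varnothing$ **do**
4: $\qquad j\Leftarrow\arg\max\{\bar r_k;\ k\in\mathcal X\}$
5: $\qquad$give each unassigned level link with tail $j$ its larger gain
6: $\qquad$give each unassigned level link with head $j$ its smaller gain
7: $\qquad\mathcal X\Leftarrow\mathcal X\setminus\{j\}$
8: $\quad$**end while**
9: **end for**

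When $j$ is selected, $r_j$ becomes equal to $\bar r_j$. Suppose that a level link, in either direction, joins $j$ to a vertex $k$ that is still in $\mathcal X$. Just before this step, the link is unassigned and $\bar r_k\leqslant\bar r_j$. Its gain enters $r_j$ and $r_k$ with opposite signs, so the step strictly decreases $\bar r_k$. No assignment increases $\bar r_k$. Hence $r_k<r_j$ at the end, which proves (4).

Next, let $\mathcal F\ne\varnothing$ and $h=h(\mathcal F)$. In view of Lemma 2(a), suppose for a contradiction that

$$\mathbf a^{(h)}L_{\mathcal F}=\mathbf a^{(h+1)}L_{\mathcal F}=\mathbf 0. \tag{6}$$

Let $\mathcal F_h\neq\varnothing$ consist of the links of $\mathcal F$ with heads in $\mathcal V_h$. Since $\mathbf a^{(h)}$ vanishes at all other heads of $\mathcal F$, the positive flows $f_{jk}=w_{jk}p_k$ form a circulation on $\mathcal F_h$. Every vertex incident to $\mathcal F_h$ is thus both a head and a tail in $\mathcal F_h$. In particular, all links of $\mathcal F_h$ are level.

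It follows that no link of $\mathcal F$ enters $\mathcal W=\mathcal V_0\cup\dots\cup\mathcal V_h$ from outside. The flows $w_{jk}a_k^{(h+1)}$ form a circulation on $\mathcal F$, so their sum over the links leaving $\mathcal W$ is zero. Each term of this sum is nonnegative by Lemma 2(c), and hence is zero. At a vertex of $\mathcal V_h$, the second circulation therefore involves only $\mathcal F_h$, where its flows are $f_{jk}r_k$. Combining the two conservation laws gives

$$\sum_{(j,k)\in\mathcal F_h}f_{jk}(r_k-r_j)=0\qquad\text{for each }j\in\mathcal V_h.$$

Choose $j$ with the largest $r_j$ among the vertices incident to $\mathcal F_h$. The sum is then nonempty, and all of its terms are negative by (4). This contradicts (6). ∎

**Example 3** *Consider the complete digraph on $\{\rho,1,\ldots,n-1\}$, with unit gains on the links incident to $\rho$ and the list $\{1,2\}$ on the others. Procedure 1 can return $w_{jk}=2$ for $j<k$ and $w_{jk}=1$ for $j>k$. Then $r_j$ equals $-2j$ plus a constant. Three derivatives at one agent replace the $n-1$ observers of Example 1.*

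Observer placement is treated in [12] by a greedy heuristic. When two gains are available, it has an exact solution.

**Corollary 1** *Consider any digraph without isolated vertices and with a list on every link. The least number of observers from which, for a suitable selection of gains, every nonempty failure set is detectable equals the number of strong components with no outgoing link.*

**Proof:** Each such component contains the head of a link, and the failure of this link affects no agent outside the component. Hence each needs an observer. Conversely, let $\mathcal O$ contain one vertex from each. Lemma 2 and the proof of Theorem 2 are unchanged if $\boldsymbol\sigma_\rho$ is replaced by $\sum_{\rho\in\mathcal O}\boldsymbol\sigma_\rho$ and $\mathrm d$ by the distance to $\mathcal O$. Every failure set then alters the sum of the observed responses, and so alters one of them. ∎

**Remark 1** *No fixed finite set $\Gamma$ of positive integer gains achieves the order $h(\mathcal F)+1$ in all digraphs. Take any gains from $\Gamma$ on a sufficiently large complete digraph. By Ramsey's theorem, there are vertices $u_1,\ldots,u_M\neq\rho$, with $M=2\max\Gamma+2$, such that all links $(u_i,\rho)$ have the same gain, all links $(u_i,u_j)$ with $i<j$ have a gain $\alpha$, and all those with $i>j$ have a gain $\beta$. Let $\mathcal F$ consist of $\beta$ two-link paths from $u_1$ to $u_M$ and $\alpha$ two-link paths back, through distinct vertices $u_i$. Then $h(\mathcal F)=1$ and $\mathbf a^{(1)}$ satisfies (3), so the order is at least three.*

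*The same construction shows that detection cannot be strengthened to isolation. The network in which only the links into $\rho$ survive has $y_{u_1}=\dots=y_{u_M}$. It is therefore indistinguishable from the one in which $\mathcal F$ survives as well.*

## 4.2. Bidirectional Links

With symmetric gains, (2) becomes

$$a_j^{(m+1)}=\sum_{jk\in\mathcal E}w_{jk}\big(a_k^{(m)}-a_j^{(m)}\big). \tag{7}$$

The gain of an edge now has no effect as long as its two ends agree. An edge can thus be exposed only through the gains of other edges, and Procedure 1 does not apply. Lemma 1 is used instead to ensure that such edges remain available at every step.

**Theorem 3** *Consider a connected bidirectional network with maximum degree $\Delta$, a vertex $\rho$, and a list on every edge. Then gains can be selected from the lists so that every nonempty set $\mathcal F$ of edges is jointly detectable from $\rho$, with order at most $h(\mathcal F)+\Delta$.*

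**Proof:** An edge $jk$ is said to *open at step $m$* if $m$ is the least integer with $a_j^{(m)}\neq a_k^{(m)}$. Let $\mathcal B_m$ be the set of these edges. By Lemma 2, the order of $\mathcal F$ is one more than the first step at which one of its edges opens.

By (7) and induction, $\mathbf a^{(0)},\ldots,\mathbf a^{(m)}$ and $\mathcal B_m$ are determined by the gains on $\mathcal B_0\cup\dots\cup\mathcal B_{m-1}$. The gains on $\mathcal B_m$ may therefore be selected at stage $m$ without disturbing the earlier steps. For any selection, Lemma 2(c) shows that the edges between $\mathcal V_m$ and $\mathcal V_{m+1}$ open at step $m$, while those inside $\mathcal V_{m+1}$ have not opened by then.

Let $\mathcal U_m$ be the set of level edges in $\mathcal V_0\cup\dots\cup\mathcal V_{m+1}$ that have not opened by step $m$. The following property will be maintained.

$(\mathrm P_m)$ *The vertices of $\mathcal V_0\cup\dots\cup\mathcal V_{m+1}$ have ranks in a totally ordered set, such that the two ends of each edge of $\mathcal U_m$ have equal rank, and each such end $j$ is joined to a vertex of smaller rank by an edge $\epsilon_j\in\mathcal B_m$.*

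Property $(\mathrm P_0)$ holds with $\mathrm d$ as the rank. Assume $(\mathrm P_m)$. The edges $\epsilon_j$ are distinct, because $j$ is the end of $\epsilon_j$ with the larger rank. Give every other edge of $\mathcal B_m$ either of its gains, and treat the ranks $t$ in decreasing order.

Let $\mathcal H_t$ be the graph formed by the edges of $\mathcal U_m$ of rank $t$ and their ends, and let $j$ be one of its vertices. Apart from $\epsilon_j$, every edge at $j$ that has opened by step $m$ already has its gain. Indeed, if such an edge is $\epsilon_k$ with $k\neq j$, then $k$ has a larger rank and has been treated. By (7), $a_j^{(m+1)}$ is now an affine function of the gain of $\epsilon_j$ alone. Its slope is nonzero because $\epsilon_j\in\mathcal B_m$.

Each vertex $j$ of $\mathcal H_t$ thus has two possible values of $a_j^{(m+1)}$, and these can be chosen independently. Regard them as colors and choose them by Lemma 1. The edges assigned later in this stage have both ends of rank less than $t$, so the chosen values are final.

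When all ranks have been treated, give each vertex the new rank $(t,i)$, ordered lexicographically. Here $t$ is its old rank, and $i$ is its index from Lemma 1, or zero if the vertex is not in $\mathcal H_t$. Give all of $\mathcal V_{m+2}$ a common new largest rank. The edges of $\mathcal U_{m+1}$ are of two kinds.

- An edge inside $\mathcal V_{m+2}$ has ends of equal rank. Each end has an edge to $\mathcal V_{m+1}$, which belongs to $\mathcal B_{m+1}$.
- An edge of some $\mathcal H_t$ with equally colored ends has ends of equal new rank, by Lemma 1. Each end has a neighbor in $\mathcal H_t$ of smaller index, and therefore of a different color. The edge to this neighbor belongs to $\mathcal B_{m+1}$.

This proves $(\mathrm P_{m+1})$. The second case also shows that a vertex with positive degree in $\mathcal U_m$ has strictly smaller degree in $\mathcal U_{m+1}$.

A vertex of $\mathcal V_h$, $h\geqslant1$, has degree at most $\Delta-1$ in $\mathcal U_{h-1}$. Hence all level edges in $\mathcal V_h$ open by step $h+\Delta-2$. The edges between $\mathcal V_h$ and $\mathcal V_{h+1}$ open at step $h$. Every edge thus opens and receives a gain, and the bound on the order follows. ∎

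A gain-preserving automorphism that fixes $\rho$ preserves every $\mathbf a^{(m)}$. With the gains of Theorem 3, it cannot map a vertex to a neighbor. Theorem 3 therefore strengthens the finite case of [7, Lemma 1], whose proof also descends on the degree. It removes, in addition, the cancellations that arise without any symmetry, such as those of Example 2.

# V. COMPLETE DETECTABILITY FROM EVERY AGENT

The designs of Section IV are tailored to one observer. Corollary 2 of [12] gives a condition under which every *single* link is detectable from every agent. The next theorem obtains this for all sets of links by means of a rank-one change involving a third gain. A third color on one edge plays a similar role in [7].

**Theorem 4** *Let $\alpha\neq\beta$ be positive rational numbers, and consider a strongly connected digraph or a connected bidirectional network. There is a finite set $\mathcal K\subset\mathbb Q$ such that, for every positive real $\kappa\notin\mathcal K$, some assignment of gains from $\{\alpha,\beta,\kappa\}$ makes the network completely detectable from every agent simultaneously. In particular, the gains $\{1,\sqrt2,2\}$ suffice for all such networks. In the bidirectional case, $\kappa$ is needed on only one edge and $|\mathcal K|\leqslant|\mathcal V||\mathcal E|$.*

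**Proof:** Assume $|\mathcal V|\geqslant2$. For $A,B,C\in\mathbb Q(s)$ with $B\not\equiv0$, at most one real number $\theta$ satisfies

$$A-\frac{\theta B}{1+\theta C}\equiv0, \tag{8}$$

and that number is rational. Indeed, (8) gives $A=\theta(B-AC)$. If $B-AC\equiv0$, then $A\equiv0$ and so $B\equiv0$, which is excluded. Hence $\theta=A/(B-AC)$, which is a constant in $\mathbb Q(s)$.

*Digraphs.* Fix a vertex $\rho$. Apply Theorem 2 with the list $\{\alpha,\beta\}$ on the level links and the gain $\alpha$ on all others, including the links into $\rho$. Let $R=(sI+L)^{-1}$ for these gains.

Now change the gain of each link into $\rho$ to $\kappa$. Then $L$ and $L_{\mathcal F}$ become $DL$ and $DL_{\mathcal F}$, where $D=I+(\kappa/\alpha-1)\boldsymbol\sigma_\rho\boldsymbol\sigma_\rho^T$. With $\theta=\alpha/\kappa-1$, the Sherman–Morrison formula gives

$$(sI+DL)^{-1}DL_{\mathcal F}=\big(sI+L+\theta s\,\boldsymbol\sigma_\rho\boldsymbol\sigma_\rho^T\big)^{-1}L_{\mathcal F}=RL_{\mathcal F}-\frac{\theta s\,R\boldsymbol\sigma_\rho\boldsymbol\sigma_\rho^TRL_{\mathcal F}}{1+\theta s[R]_{\rho\rho}}. \tag{9}$$

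Fix an agent $i$ and a set $\mathcal F\neq\varnothing$. By Theorem 2 and Lemma 2(a), $[RL_{\mathcal F}]_{\rho j}\not\equiv0$ for some $j$. Since there is a $\rho i$ path, Lemma 2(c) with observer $i$ gives $[R]_{i\rho}\not\equiv0$. The $(i,j)$ entry of (9) is thus of the form on the left of (8), with $B=s[R]_{i\rho}[RL_{\mathcal F}]_{\rho j}\not\equiv0$. Hence $\mathcal F$ is hidden from $i$ for at most one $\kappa$, which is rational. There are finitely many pairs $(i,\mathcal F)$, and the claim follows.

*Bidirectional networks.* Multiplying all gains by a positive rational number does not affect detectability. After scaling and possibly exchanging $\alpha$ and $\beta$, it may be assumed that they are integers and that some prime $p$ divides $\beta$ but not $\alpha$.

Take a depth-first search tree with root $\rho$, so that every edge of the network joins a vertex to one of its descendants [14]. Give the tree edges the gain $\alpha$ and all other edges the gain $\beta$. Let $\rho'$ be a child of $\rho$, and put

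$$R=(sI+L)^{-1},\qquad\mathbf b=\boldsymbol\sigma_\rho-\boldsymbol\sigma_{\rho'},\qquad\mathbf u=R\mathbf b=\sum_{m\geqslant0}(-L)^m\mathbf b\,s^{-m-1}.$$

It is claimed that

$$u_i\not\equiv0\quad(i\in\mathcal V),\qquad u_j\not\equiv u_k\quad(jk\in\mathcal E). \tag{10}$$

Let $\delta(j)$ be the distance in the tree from $j$ to the nearer of $\rho$ and $\rho'$, which is unique. Modulo $p$, the matrix $L$ equals the Laplacian of the tree with gains $\alpha$. By Lemma 2(c) applied to the tree, the $j$-th entry of $(-L)^m\mathbf b$ is congruent to $0$ for $m<\delta(j)$ and to $\pm\alpha^m$ for $m=\delta(j)$. Hence $u_j\not\equiv0$, and $u_j\not\equiv u_k$ whenever $\delta(j)\neq\delta(k)$.

The function $\delta$ increases by one from parent to child along every tree edge except $\rho\rho'$, where it is constant. It therefore differs at the two ends of every edge of the network other than $\rho\rho'$. Finally, $u_\rho-u_{\rho'}=2/s+O(s^{-2})$. This proves (10).

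Now change the gain of $\rho\rho'$ to $\kappa$, and put $\theta=\kappa-\alpha$. Since $R$ is symmetric,

$$\boldsymbol\sigma_i^T(sI+L+\theta\mathbf b\mathbf b^T)^{-1}(\boldsymbol\sigma_j-\boldsymbol\sigma_k)=[R]_{ij}-[R]_{ik}-\frac{\theta\,u_i(u_j-u_k)}{1+\theta\,\mathbf b^T\mathbf u}.$$

By (8) and (10), for each agent $i$ and each edge $jk$, this vanishes identically for at most one $\kappa$, which is rational. Outside these at most $|\mathcal V||\mathcal E|$ values, Lemma 2 shows that every nonempty set of edges is jointly detectable from every agent. ∎

**Example 4** *If a bidirectional triangle uses only two gain values, then two of its edges have the same gain. By symmetry, the third edge is hidden from their common vertex. The three gains of Theorem 4 therefore cannot be reduced to two for all bidirectional networks.*

# VI. CONCLUSIONS

Hidden sets of link failures correspond to circulations, and deciding whether a unit-gain digraph has one is NP-complete. A binary choice of gain on each link removes all of them for an observer that every agent can reach, in both directed and bidirectional networks. A single gain value does not suffice. In digraphs, at most one derivative beyond the distance bound is needed, and no fixed finite set of integer gains avoids this extra derivative in general. A suitable third gain extends complete detectability to all agents of a strongly connected network.

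These results concern exact responses from a common initial state, and they provide no margin against noise. It remains open whether two gains can serve all agents of every strongly connected digraph, and whether the term $\Delta$ in Theorem 3 can be replaced by a constant.
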